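\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{The Optimal Expected Stopping Time of Active Nonparametric Two-Sample Testing on Heterogeneous Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

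\begin{abstract}
We consider a decision-maker who has $K$ sources of paired samples, reads one source per time slot, and wants to reject quickly the hypothesis that the two distributions agree at every source. Hsu and Shekhar gave a betting test for this problem. It needs a unique best source and a known lower bound $L$ on its lead, and its expected stopping time bound contains an exploration cost $\tilde O(K^3/L^6)$. Later optimality results concern either scalar means or a fixed instance with the level $\alpha$ tending to zero.

We determine the minimax expected stopping time up to universal constants, for every $K$, every $\alpha\le1/e$ and every function class, and more generally for separations that add over sources. The only assumption is that the model is dominated. The answer is the infimum, over sets $\cS$ of pairs of distributions, of the single-source cost of rejecting the null on $\cS$ plus $K$ times the single-source cost of discarding a source outside $\cS$. A betting test attains it. If $m$ sources are at distance at least $d$ and $\log(1/\alpha)\le K/m$, the answer is $K/m$ times the classical two-sample complexity. At smaller levels, the natural additive formula can be wrong by a factor of order $K$. We also give an explicit test that needs no gap and lowers the exploration cost to the optimal order $K/D^2$, where $D\ge L$ is the largest distance.
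\end{abstract}

\section{Introduction}
When evidence can be collected from several sources, a sequential test must spend part of its time finding out where the evidence is. In Chernoff's parametric theory \cite{chernoff}, this search is negligible as the error probability tends to zero. With many sources, or with complex distributions, it can be the main cost. A platform that compares two policies on thousands of user segments, for example, may spend most of its traffic locating a segment in which they differ.

Hsu and Shekhar \cite{hsu} introduced active sequential nonparametric two-sample testing (ASN2T) by adding a vanishing greedy selection rule to the betting test of \cite{shekhar}. Their Theorem~1 gives level $\alpha$, power one, and a bound on the expected stopping time whose main terms are a single-source time $t_0$ and an exploration cost $T_{\rm explore}$. The test must be given a lower bound $L>0$ on the gap between the two largest distances. The proof uses a witness predictor with $O(\sqrt n)$ regret and gives $T_{\rm explore}=\tilde O(K^3/L^6)$. No lower bound is proved.

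Several later papers treat log-optimality and the limit $\alpha\to0$ at a fixed instance. Sandoval, Waudby-Smith and Jordan \cite{sandoval} obtain the exact leading constant for multi-armed betting on finitely many given e-values, and leave witness learning open. Ramdas \cite{ramdas} studies log-optimal two-sample betting on one source. Degenne and Serr\'e \cite{degenne} identify the leading constant under adaptive sampling in general models. The exploration cost disappears in this limit. Nonasymptotic bounds are available for scalar means \cite{castro,jamieson}. In particular, Li and Cheung \cite{li} determine the cost of finding an arm above a threshold up to polylogarithmic factors. These bounds do not cover rich function classes, for which testing can be much cheaper than learning a witness or estimating the distance.

Our main result determines the minimax expected stopping time of ASN2T, up to universal constants, in terms of two single-source quantities. An arbitrary active test may interleave sources, return to them, transfer what it learns between them, and pool weak evidence. We show that none of this gains more than a constant factor, in the worst case, over screening random sources one at a time and then testing one of them. The screening has to discard null sources and also \emph{decoys}: non-null sources that look promising but yield evidence too slowly. Decoys can change the order of the answer.

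The main work is the converse, which extracts a screening rule and a single-source test from an arbitrary active test. Several of its ingredients have precedents. Lee and Valiant \cite{lee} decompose a fully adaptive experiment on coins into single-coin experiments. Ben-David and Blais \cite{bendavid} apply a minimax theorem to algorithms that output scores. Running tests of several accuracies at different frequencies is Levin's work-investment idea \cite{goldreich}. Examining sources one at a time is classical in quickest search \cite{lai}. Finally, the special case of one non-null source at a constant level is the statistical analogue of the composition theorem for OR in query complexity \cite{feige,goos}. To our knowledge, the characterization for arbitrary nonparametric classes and levels is new.

\section{Problem Formulation}
Throughout, $0<\alpha\le1/e$ and $\ell:=\log(1/\alpha)\ge1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise.

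\subsection{Statistical model and hypotheses}
The \emph{model} $\cZ$ is a set of pairs $z=(P_1,P_2)$ of distributions on a measurable space $\cX$. Its null part $\cZ_0:=\{z\in\cZ:P_1=P_2\}$ is assumed nonempty. An \emph{instance} is $(z_1,\dots,z_K)\in\cZ^K$. A \emph{sample} from a source with pair $z$ is a fresh draw $(X_1,X_2)\sim P_1\times P_2$. The global null $H_0$ states that every $z_k$ lies in $\cZ_0$. The following assumption is used only for the converse.

\begin{assumption}[Domination]\label{a:dom}
All distributions in the model have densities with respect to one probability measure $\lambda$.
\end{assumption}

It allows all distributions on a countable alphabet, or all Lebesgue densities on a Euclidean space.

\subsection{Distance measure and separation}
As in \cite{hsu}, a class $\cG=-\cG$ of functions $g:\cX\to[-1/2,1/2]$ defines
\[
v(g):=g(X_1)-g(X_2),\qquad D_\cG(z):=\sup_{g\in\cG}\E_z v(g).
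\]

\begin{definition}[Separation]
A \emph{separation function} is a map $p:\cZ\to\{0\}\cup[1/K,1]$ that vanishes on $\cZ_0$ but not everywhere. Its class of alternatives is
\[
\cP(p):=\Big\{(z_1,\dots,z_K)\in\cZ^K:\ \sum_k p(z_k)\ge1\Big\}.
\]
\end{definition}

The basic example is $p_{m,d}:=\one\{D_\cG\ge d\}/m$ with $m\in\{1,\dots,K\}$ and $d>0$. It requires $m$ sources at distance at least $d$ and leaves the others arbitrary. Average distances are also covered. If $p=\min\{1,2D_\cG/(Kd)\}\one\{D_\cG\ge d/2\}$, then $\cP(p)$ contains every instance of average distance at least $d$, and only instances of average distance at least $d/2$. In general, $p$ need not be a function of $D_\cG$.

\subsection{Source selection, stopping time, and performance measure}
At slot $t\ge1$, an active test chooses a source $\delta_t$ using past data and its own randomness, and receives a sample from it. It rejects $H_0$ at a stopping time $\tau\ge1$. It has level $\alpha$ if $\PP(\tau<\infty)\le\alpha$ at every null instance. We study
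\[
T^*(p,\alpha):=\inf_{\text{level-}\alpha\text{ tests}}\ \sup_{\cP(p)}\E\tau .
\]

\section{Oracle test}
An oracle that knows where an informative source is faces a classical problem. For $\cA,\cB\subseteq\cZ$, let $n_\beta(\cA,\cB)$ be the least $n$ such that some randomized test on $n$ samples from one source \emph{fires} with probability at least $0.9$ on $\cA$ and at most $\beta$ on $\cB$. Write $n(\cA,\cB):=n_{0.1}(\cA,\cB)$. If the oracle points to a source in a set $\cS$, then $n_\alpha(\cS,\cZ_0)$ samples suffice to reject with probability $0.9$.

A practical test must find such a source itself. The second single-source quantity measures that task.

\begin{definition}[Screening]
A \emph{screening rule} for $p$ is a randomized stopping time $N\in\{0,1,\dots,\infty\}$ for the samples of one source, such that $\PP_z(N=\infty)\ge p(z)/2$ for all $z\in\cZ$. Stopping means discarding the source, and $N=\infty$ means that it \emph{survives}. The screening cost against $\cB\subseteq\cZ$ is
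\[
s(p,\cB):=\inf_N\ \sup_{z\in\cB}\E_zN,
\]
where the infimum is over screening rules for $p$.
\end{definition}

Call $\cS$ \emph{admissible} if $\{p>0\}\subseteq\cS\subseteq\cZ\setminus\cZ_0$. Enlarging $\cS$ makes screening easier and rejection harder. The best compromise is
\begin{equation}\label{eq:H}
H(p,\alpha):=\inf_{\cS\text{ admissible}}\big\{\,n_\alpha(\cS,\cZ_0)+K\,s(p,\cZ\setminus\cS)\,\big\}.
\end{equation}

\section{Main Results}
\subsection{Our proposed test}\label{sec:test}
Fix an admissible $\cS$ and a screening rule $N$ for $p$ with $\E_zN\le s<\infty$ for all $z\notin\cS$. Fix also a test $\varphi$ on $n$ samples that fires with probability at least $0.9$ on $\cS$ and at most $\alpha$ on $\cZ_0$. Start with wealth $1$ and repeat the following round.
\begin{enumerate}
\item \emph{Search.} Draw $t$ uniformly from $\{1,\dots,\lceil20Ks\rceil\}$. Choose a source uniformly at random and run $N$ on it. Whenever the current source is discarded, choose again, with replacement, and restart $N$. Interrupt the search after $t$ slots.
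\item \emph{Bet.} Apply $\varphi$ to $n$ fresh samples from the source that was read in the last slot of the search. Multiply the wealth by $\frac12+\frac1{2\alpha}\one\{\varphi\text{ fires}\}$.
\end{enumerate}
The test rejects when the wealth reaches $1/\alpha$.

\subsection{Main theorems}
We first state three lemmas that lead to the converse. In the first two, Assumption~\ref{a:dom} holds, $T$ is an integer, and some level-$\alpha$ active test satisfies
\begin{equation}\label{eq:given}
\sup_{\cP(p)}\E\tau\le T/10 .
\end{equation}
A \emph{block} is a randomized sequential procedure that takes $N\in\{0,\dots,T\}$ samples from one source and outputs a real score. For a prior $\pi$ on $\cZ$, $\E_\pi$ denotes expectation when the pair of the source is drawn from $\pi$. All proofs are in the Appendix.

\begin{lemma}[One source carries its share of the evidence]\label{le:share}
There is a universal $\gamma\in(0,1]$ with the following property. Let $\pi$ and $\nu$ be finitely supported priors on $\cZ$ and $\cZ_0$, with $\bar p:=\E_\pi p(z)\ge6/K$, and put $K':=\lceil6/\bar p\rceil$. Then some block with score $U\in[-1,\ell]$ satisfies
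\[
\E_\pi N\le T/K',\qquad \E_\pi U-\E_\nu[e^U-1]\ge\gamma\ell/K'.
\]
\end{lemma}

The cap on $U$ matters. It prevents the gain from coming from very rare, very large likelihood ratios.

\begin{lemma}[One block serves all sources]\label{le:uniform}
Some block with score $f\in[-1,1]$ satisfies $\E_ze^{2\ell f}\le1$ for all $z\in\cZ_0$, and
\begin{equation}\label{eq:uniform}
\E_zf\ \ge\ \frac\gamma4\,\frac{\E_zN}{T}+\frac\gamma{28}\Big(p(z)-\frac6K\Big)\qquad\text{for all }z\in\cZ .
\end{equation}
\end{lemma}

The last lemma turns the mean of a score into a survival probability. It does so for all sizes of the mean at once, with no logarithmic loss.

\begin{lemma}[From mean to survival]\label{le:amplify}
For every $\varepsilon\in(0,1]$ there is a randomized stopping time $J$ for i.i.d.\ copies of a variable $f\in[-1,1]$ of unknown law, such that:
\begin{itemize}
\item[(a)] $\E J\lesssim1$ whenever $\E f\le\varepsilon$ and $\E f^2\le\varepsilon$;
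\item[(b)] $\PP(J=\infty)\ge\E f/40$ whenever $\E f\ge10\varepsilon$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
For every $K$, every $\alpha\le1/e$ and every separation function $p$, the following hold.
\begin{itemize}
\item Level-$\alpha$ property: the proposed test has level $\alpha$.
\item Power one and expected stopping time: at every instance in $\cP(p)$, it satisfies $\E\tau\le16n+160Ks$. Hence $T^*(p,\alpha)\le160H(p,\alpha)$.
\item Optimality: under Assumption~\ref{a:dom}, every level-$\alpha$ active test has $\sup_{\cP(p)}\E\tau\gtrsim H(p,\alpha)$. Thus
\[
T^*(p,\alpha)\asymp H(p,\alpha),
\]
with constants that do not depend on $K$, $\alpha$, $p$, $\cX$ or the model.
\end{itemize}
\end{theorem}

The next two corollaries evaluate \eqref{eq:H}. Both are stated under Assumption~\ref{a:dom}.

\begin{corollary}[Cost of exploration]\label{co:explore}
Let $p_{\min}$ be the infimum of the positive values of $p$. Then
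\[
K\,s(p,\cZ_0)+n_\alpha(\{p>0\},\cZ_0)\ \lesssim\ T^*(p,\alpha)\ \lesssim\ \Big(K+\frac{\ell}{p_{\min}}\Big)s(p,\cZ_0).
\]
In particular, $T^*(p,\alpha)\asymp K\,s(p,\cZ_0)$ whenever $\ell\le Kp_{\min}$.
\end{corollary}

\begin{corollary}[Arbitrary function classes]\label{co:flat}
Let $\cQ:=\{D_\cG\ge d\}$ be nonempty, and let $n(d):=n(\cQ,\cZ_0)$ and $n_\alpha(d):=n_\alpha(\cQ,\cZ_0)$ be the classical two-sample complexities. Then
\begin{equation}\label{eq:flat}
T^*(p_{m,d},\alpha)\asymp\inf_{\cQ\subseteq\cS\subseteq\cZ\setminus\cZ_0}\Big\{n_\alpha(\cS,\cZ_0)+\frac Km\,n(\cQ,\cZ\setminus\cS)\Big\},
\end{equation}
and
\begin{equation}\label{eq:sandwich}
\frac Km\,n(d)+n_\alpha(d)\ \lesssim\ T^*(p_{m,d},\alpha)\ \lesssim\ \Big(\frac Km+\ell\Big)n(d).
\end{equation}
In particular, $T^*(p_{m,d},\alpha)\asymp Kn(d)/m$ for every $\cG$ whenever $\ell\le K/m$.
\end{corollary}

For example, take total variation on $A\ge2$ symbols, with $d$ below a small universal constant. Then $n(d)\asymp\max\{A^{2/3}d^{-4/3},A^{1/2}d^{-2}\}$ by \cite{chan}. For $\ell\le K/m$ the optimal time is $K/m$ times this quantity, which is sublinear in $A$. The worst-case regret of this class is of order $\sqrt{An}$, so the regret-based time $t_0$ of \cite{hsu} is at least of order $A/d^2$.

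Next, let the model contain all pairs of densities, and let $\cG$ be a nontrivial class with $O(\sqrt n)$ regret, such as a kernel MMD ball. For small $d$, both sides of \eqref{eq:sandwich} are then of order $(K/m+\ell)/d^2$ at every level, with constants depending on the class (Appendix~\ref{app:cor}). This suggests that the left side of \eqref{eq:sandwich} might always be the answer. It is not.

\begin{proposition}[Decoys matter]\label{pr:decoy}
For every $K\ge2$ there are a finite $\cX$, a finite class $\cG$, a distance $d$ and a level $\alpha$ such that, in the model of all pairs,
\[
Kn(d)+n_\alpha(d)\lesssim K^2\qquad\text{and}\qquad T^*(p_{1,d},\alpha)\asymp K^3 .
\]
\end{proposition}

We finally give an explicit test that uses only the prediction strategy of \cite{hsu} and is told nothing about the alternative. Run from scratch on one source, that strategy chooses $g_i\in\cG$ before seeing the $i$th sample. Its regret is $R_n:=\sup_{g\in\cG}\sum_{i\le n}v_i(g)-\sum_{i\le n}v_i(g_i)$. For a pair $z$ with $D:=D_\cG(z)>0$ and $\sigma^2:=\sup_{g\in\cG}\mathrm{Var}_z\,v(g)$, define
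\[
b(z):=\inf\{b\ge1:\ \E_zR_n\le nD/4\text{ for all }n\ge b\},\qquad h(z):=1+\sigma^2/D^2 .
\]
Write $D_k,b_k,h_k$ for the values at source $k$.

\begin{theorem}[No gap and no prior knowledge]\label{thm:free}
For every prediction strategy there is a level-$\alpha$ test, depending only on that strategy, $K$ and $\alpha$, with the following properties. Assumption~\ref{a:dom} is not needed.
\begin{itemize}
\item Power-one property: $\PP(\tau<\infty)=1$ if some source has $\limsup_n\E_{z_k}R_n/n<D_k$.
\item Expected stopping time:
\[
\E\tau\lesssim\min_{k:\,D_k>0}\big\{K(b_k+h_k)+h_k\big(\ell+\log\log(3h_k)\big)\big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with \cite{hsu}]
Take $k$ to be a source of largest distance $D$. The definition of $t_0$ in \cite{hsu} forces $t_0\ge\max\{\sigma^2/D^2,1/D\}\log(t_0/\alpha)$, so the second term above is $O(t_0)$. If $R_n\le M\sqrt n$, then $b_k+h_k\lesssim(1+M^2)/D^2$. Hence
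\[
\E\tau\lesssim t_0+K(1+M^2)/D^2 .
\]
The last term replaces $\tilde O(K^3/L^6)$, where $L\le D$, and ties between sources are allowed. By \eqref{eq:sandwich}, its dependence on $K$ and $D$ cannot be improved.
\end{remark}

\section{Conclusion}
We have reduced ASN2T, at every $K$ and every level $\alpha\le1/e$, to two single-source problems, losing only a universal constant. The reduction gives the optimal exploration cost for every function class and shows how decoys couple exploration with the level. The optimality is minimax, and the constants are not sharp, so it does not replace the pointwise limits of \cite{sandoval,degenne}. The test of Theorem~\ref{thm:free} is explicit, but an optimal choice in \eqref{eq:H} may be hard to compute. Evaluating \eqref{eq:flat} for total variation and Wasserstein distances when $\ell\gg K/m$ is a natural next problem.

\begin{thebibliography}{99}
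\bibitem{chernoff} H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, 1959.
\bibitem{hsu} C.-Y. Hsu and S.~Shekhar, ``Active nonparametric two-sample testing by betting on heterogeneous data sources,'' arXiv:2512.22403, 2025.
\bibitem{shekhar} S.~Shekhar and A.~Ramdas, ``Nonparametric two-sample testing by betting,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{sandoval} R.~J. Sandoval, I.~Waudby-Smith, and M.~I. Jordan, ``Multi-armed sequential hypothesis testing by betting,'' arXiv:2603.17925, 2026.
\bibitem{ramdas} A.~Ramdas, ``Log-optimal two-sample testing by betting,'' arXiv:2611.19062, 2026.
\bibitem{degenne} R.~Degenne and G.~Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.
\bibitem{castro} R.~M. Castro, ``Adaptive sensing performance lower bounds for sparse signal detection and support estimation,'' \emph{Bernoulli}, 2014.
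\bibitem{jamieson} K.~Jamieson, D.~Haas, and B.~Recht, ``On the detection of mixture distributions with applications to the most biased coin problem,'' arXiv:1603.08037, 2016.
\bibitem{li} Z.~Li and W.~C. Cheung, ``Closing the gap on the sample complexity of 1-identification,'' arXiv:2601.15620, 2026.
\bibitem{lee} J.~C.~H. Lee and P.~Valiant, ``Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins,'' arXiv:1904.09228, 2019.
\bibitem{bendavid} S.~Ben-David and E.~Blais, ``A new minimax theorem for randomized algorithms,'' in \emph{Proc. FOCS}, 2020.
\bibitem{goldreich} O.~Goldreich, ``On multiple input problems in property testing,'' in \emph{Proc. APPROX/RANDOM}, 2014.
\bibitem{lai} L.~Lai, H.~V. Poor, Y.~Xin, and G.~Georgiadis, ``Quickest search over multiple sequences,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, 1994.
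\bibitem{goos} M.~G\"o\"os, T.~S. Jayram, T.~Pitassi, and T.~Watson, ``Randomized communication versus partition number,'' \emph{ACM Trans. Comput. Theory}, 2018.
\bibitem{chan} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant, ``Optimal algorithms for testing closeness of discrete distributions,'' in \emph{Proc. SODA}, 2014.
\bibitem{cesa} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile, ``On the generalization ability of on-line learning algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{fan} K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, 1953.
\end{thebibliography}

\section{Appendix}
We prove the three lemmas first, then the remaining results in the order stated. Standard tools are collected in Appendix~\ref{app:tech}. Every repetition of a procedure uses fresh samples and fresh randomness. We often use Wald's identity in the following form: if a procedure of mean length $a$ is repeated $J$ times, where $J$ is a stopping time of the repetitions, then the total length has mean $a\,\E J$.

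\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma~\ref{le:share}}
Note that $K'\le K$. Let $\PP$ be the law of the first $\tau\wedge T$ slots of the test in \eqref{eq:given} when $z_1,\dots,z_{K'}$ are drawn independently from $\pi$ and the other sources equal a fixed null pair. Sums and products over $k$ run over $k\le K'$. Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, the probability that $\sum_kp(z_k)<1$ is at most $\exp(1-6(1-1/e))<0.07$. By \eqref{eq:given} and Markov's inequality, $\PP(\tau\le T)\ge0.8$.

\emph{Likelihood ratios.} Consider the samples taken from source $k$ up to slot $t$. Let $\Lambda_k(t)$ be the ratio of their $\nu$-mixture density to their $\pi$-mixture density, held constant after $\tau$, and put $\Lambda_k:=\Lambda_k(T)$. The selection rule cancels in likelihood ratios. Hence $\prod_k\Lambda_k$ is the density, relative to $\PP$, of the absolutely continuous part of the law obtained by replacing $\pi$ with $\nu$. That law is a mixture of null instances, so $\E[\one\{\tau\le T\}\prod_k\Lambda_k]\le e^{-\ell}$. Therefore
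\begin{equation}\label{eq:large}
\PP\Big(-\sum_k\log\Lambda_k\ge\ell/2\Big)\ge0.8-e^{-\ell/2}\ge0.19 .
\end{equation}

Put $\psi(x):=x-1-\log x\in[0,\infty]$, $Z_k(t):=1-\min\{\Lambda_k(t),2\}$ and $Z_k:=Z_k(T)$. Then $-\log\Lambda_k\le\psi(\Lambda_k)+Z_k$. On the event in \eqref{eq:large}, we thus have $\sum_k\min\{\psi(\Lambda_k),\ell\}+(\sum_kZ_k)_+\ge\ell/2$. It follows that
\begin{equation}\label{eq:split}
\ell\lesssim\sum_k\E\min\{\psi(\Lambda_k),\ell\}+\E\Big(\sum_kZ_k\Big)_+ .
\end{equation}

Use the filtration that contains the history and the next selection. Under $\PP$, the posterior of each source depends only on its own samples. So $\Lambda_k(t)$ is a nonnegative supermartingale, and $Z_k(t)$ is a submartingale in $[-1,1]$ that starts at $0$ and moves only when $\delta_t=k$. Write its Doob decomposition as $M_k(t)+B_k(t)$, with $B_k$ nondecreasing. Then
\[
\E B_k(T)=\E Z_k=(1-\E\Lambda_k)+\E(\Lambda_k-2)_+ .
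\]
Expanding $Z_k^2$ into increments and using $Z_k(t)\ge-1$ gives
\[
\E M_k(T)^2\le\sum_t\E\big(Z_k(t)-Z_k(t-1)\big)^2\le\E Z_k^2+2\E B_k(T).
\]
The martingales $M_k$ never move in the same slot, so they are orthogonal. Hence
\begin{equation}\label{eq:doob}
\E\Big(\sum_kZ_k\Big)_+\le\sum_k\E B_k(T)+\Big(\sum_k\big(\E Z_k^2+2\E B_k(T)\big)\Big)^{1/2}.
\end{equation}

\emph{The block.} Block $k$ places the real source in position $k$, simulates the other sources as under $\PP$, and runs the test for $\tau\wedge T$ slots. Its score is $U=u(\Lambda_k)$, where $u(x)$ is $-\log x$ clipped to $[-1,\ell]$. If the real source is drawn from $\pi$, the run has law $\PP$. If it is drawn from $\nu$, the run has density $\Lambda_k$ relative to $\PP$, plus a singular part of mass $1-\E\Lambda_k$ on which $U=-1$. Its gain is therefore
\[
\Gamma_k:=\E_\pi U-\E_\nu[e^U-1]=\E\phi(\Lambda_k)+(1-1/e)(1-\E\Lambda_k),
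\]
where $\phi(x):=u(x)-x(e^{u(x)}-1)$. Direct calculation gives
\[
\begin{cases}
\phi(x)\ge\ell-1+e^{-\ell}\ge\ell/e, & 0\le x<e^{-\ell},\\
\phi(x)=\psi(x)\ge(x-1)^2/(2e^2), & e^{-\ell}\le x\le e,\\
\phi(x)=(1-1/e)x-1\ge x/4, & x>e.
\end{cases}
\]
In each range,
\[
\min\{\psi(x),\ell\}+(1-\min\{x,2\})^2+(x-2)_+\lesssim\phi(x).
\]
With $\Gamma:=\sum_k\Gamma_k$, inequalities \eqref{eq:split} and \eqref{eq:doob} now give $\ell\lesssim\Gamma+\sqrt\Gamma$. Since $\ell\ge1$, we get $\Gamma\ge\gamma\ell$ for a universal $\gamma\in(0,1]$.

Finally, choose $k$ uniformly from $\{1,\dots,K'\}$. The resulting block has gain $\Gamma/K'$. It has $\E_\pi N\le T/K'$, because the sample counts of all sources add up to at most $T$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:uniform}}
For $z\in\cZ$, $z_0\in\cZ_0$ and a block with score $U\in[-1,\ell]$, define
\[
\Phi_{z,z_0}:=\E_z\Big[U-\frac{\gamma\ell}{2T}N\Big]-\E_{z_0}[e^U-1]-\frac{\gamma\ell}{14}\Big(p(z)-\frac6K\Big).
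\]
Consider a finite convex combination of these functionals, and let $\pi,\nu$ be its marginals in $z,z_0$. If $\bar p<6/K$, the block $N=U=0$ makes the combination nonnegative. Otherwise the block of Lemma~\ref{le:share} does so, because $K'\le7/\bar p$ gives $\gamma\ell/(2K')\ge\gamma\ell\bar p/14$.

We now check the hypotheses of Lemma~\ref{le:fan}. For $0\le j\le T$, let $a_j$ and $u_j$ be the expectations of $\one\{N=j\}$ and $U\one\{N=j\}$ over the internal randomness of the block. They are functions of the first $j$ samples, and
\[
a_j\ge0,\qquad\sum_ja_j=1,\qquad-a_j\le u_j\le\ell a_j .
\]
Conversely, any such family defines a block. It stops at the first $j$ for which $a_0+\dots+a_j$ exceeds an independent uniform variable, and outputs $u_j/a_j$. By Jensen's inequality, replacing a block with this version does not decrease any $\Phi_{z,z_0}$.

Up to null sets, these families form a bounded closed convex subset of $L^2(\lambda^{\otimes2T};\mathbb R^{2T+2})$, which is weakly compact. On this set $\E_zU$ and $\E_zN$ are linear, and $\E_{z_0}e^U=\sum_j\E_{z_0}[a_je^{u_j/a_j}]$ is convex, a summand being $0$ where $a_j=0$. All three are norm-continuous, by Assumption~\ref{a:dom} and bounded convergence. So each $\Phi_{z,z_0}$ is concave and weakly upper semicontinuous. Lemma~\ref{le:fan} gives one block with $\Phi_{z,z_0}\ge0$ for all $z$ and $z_0$.

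Let $a:=\sup_{z_0}\E_{z_0}e^U\in[1/e,e^\ell]$ and $f:=(U-\log a)/(2\ell)$. Then $|f|\le1$ and $\E_{z_0}e^{2\ell f}\le1$. Taking the supremum over $z_0$ and using $a-1\ge\log a$ gives \eqref{eq:uniform}. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{le:amplify}}
Let $\eta$ range over $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$. For $\max\{\eta,\varepsilon/\eta\}\le x\le1$, let $f_x$ be $f$ clipped to $[-x,x]$, and put
\[
\zeta:=\min\{|f_x|,\ \eta f_x^2/\varepsilon\},\qquad W:=f_x+\zeta-4\eta .
\]
Then $|W|\le6x$ and $f_x^2\le x\zeta$. Under the conditions in (a), we have $\E f_x\le\E f+\E f^2/x\le2\eta$ and $\E\zeta\le\eta$, so $\E W\le-\eta$. If instead $\E f_x\ge5\eta$, then $\E W\ge\eta+\E\zeta$, and
\[
\E W^2\le8\E f_x^2+32\eta^2\le32x\,\E W .
\]
Lemma~\ref{le:walk}(b), with barrier $32x$, gives a rule $J_{\eta,x}$ with two properties. Its mean is at most $64x/\eta$ under the conditions in (a). It runs forever with probability at least $1/2$ if $\E f_x\ge5\eta$.

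Put $x_\eta:=\max\{\eta,(\varepsilon/\eta)^{1/3}\}$. The rule $J$ first draws one copy $f'$ of $f$. Then, for each $\eta$ in turn, it runs $J_{\eta,x_\eta}$ with probability $\eta$, and it runs $J_{\eta,1}$ if $f'>x_\eta$. It stops when all these runs have ended.

In case (a), $\PP(f'>x_\eta)\le\varepsilon/x_\eta^2$, so
\[
\E J\le1+64\sum_\eta\Big(x_\eta+\frac{\varepsilon}{\eta x_\eta^2}\Big)\le1+64\sum_\eta\Big(\eta+2\Big(\frac\varepsilon\eta\Big)^{1/3}\Big)\lesssim1 .
\]

In case (b), choose $\eta$ with $10\eta\le\E f<20\eta$. Give each run its own sequence of copies, so that $J=\infty$ as soon as one selected run is infinite. If $\E f_{x_\eta}\ge5\eta$, then $J_{\eta,x_\eta}$ is selected and infinite with probability at least $\eta/2$. Otherwise $\PP(f'>x_\eta)\ge\E[f-f_{x_\eta}]\ge5\eta$, and $J_{\eta,1}$ is selected and infinite with probability at least $5\eta/2$. In both cases $\PP(J=\infty)\ge\eta/2\ge\E f/40$. \hfill$\square$

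\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{Level-$\alpha$ property}
Under $H_0$, $\varphi$ fires with conditional probability at most $\alpha$, whichever source was selected. The wealth is thus a nonnegative supermartingale over rounds, and Lemma~\ref{le:ville} applies.

\subsubsection{Power one and expected stopping time}
Fix an instance in $\cP(p)$ and imagine that the search is never interrupted. Each chosen source survives with probability at least $1/(2K)$, so the expected number of choices is at most $2K$. The expected total number of slots spent on sources outside $\cS$ is then at most $2Ks$. The slot $t$ is uniform and independent of the search, so the source read at $t$ is in $\cS$ with probability at least $0.9$. Thus $\varphi$ fires with probability at least $0.81$.

The increments of the log-wealth are i.i.d.\ and at most $\ell$. Since $(1+e^\ell)/2\ge e^{\ell/2}$, their mean is at least $0.405\ell-0.19\log2\ge\ell/4$. By Lemma~\ref{le:walk}(a), the expected number of rounds is at most $8$. A round lasts at most $n+\lceil20Ks\rceil\le2n+20Ks$ slots, which gives the bound.

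\subsubsection{Optimality}
Take a level-$\alpha$ test with $\sup_{\cP(p)}\E\tau<\infty$, and let $T$ be the least integer satisfying \eqref{eq:given}. We show that $H(p,\alpha)\lesssim T$.

\emph{The set $\cS$.} Take the block $(N,f)$ of Lemma~\ref{le:uniform} and put
\[
Y:=\log\frac{1+e^{2\ell f}}2=\ell f+\log\cosh(\ell f)\ \ge\ \ell\,(f+0.4f^2).
\]
Here we used $\log\cosh(\ell f)\ge\ell\log\cosh f$ and $|f|\le1$. We have $Y\le2\ell$, and $\E_ze^Y\le1$ on $\cZ_0$. Define
\[
\cS_1:=\Big\{z:\ \E_zY\ge\frac{\gamma\ell}8\Big(\frac{\E_zN}T+\frac1K\Big)\Big\}.
\]

Next, run the given test for $T$ slots with all $K$ sources served by one real source $z$, and fire if it rejects. This fires with probability at most $\alpha$ on $\cZ_0$. It fires with probability at least $0.9$ if $p(z)>0$, since then $Kp(z)\ge1$. A majority vote over $r$ repetitions has null firing probability at most $(4\alpha(1-\alpha))^{r/2}$. For a large universal $r$, this is at most $\alpha^3$ for all $\alpha\le1/e$, and the power remains at least $0.9$. Call the resulting test $\varphi_0$, and define
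\[
\cS_2:=\{z:\ \PP_z(\varphi_0\text{ fires})\ge1/2\},\qquad\cS:=\cS_1\cup\cS_2 .
\]
The set $\cS$ contains $\{p>0\}$. It contains no null pair, because $\E_zY\le0$ on $\cZ_0$ and $\alpha^3<1/2$. So it is admissible.

\emph{Cost of rejection.} Lemma~\ref{le:evidence} gives $n_{\alpha/e}(\cS_1,\cZ_0)\le320T/\gamma$. Run that test and four copies of $\varphi_0$, and fire if any of them does. The power on $\cS$ is at least $0.9$, and the null firing probability is at most $\alpha/e+4\alpha^3\le\alpha$. Hence $n_\alpha(\cS,\cZ_0)\lesssim T$.

\emph{Cost of screening.} For $z\notin\cS$,
\[
\E_zf+0.4\,\E_zf^2\le\frac\gamma8\Big(\frac{\E_zN}T+\frac1K\Big).
\]
Combining this with \eqref{eq:uniform} gives $\gamma\E_zN/(8T)+0.4\,\E_zf^2\le0.4\gamma/K$. Therefore
\begin{equation}\label{eq:off}
\E_zN\le4T/K,\qquad\E_zf^2\le1/K,\qquad\E_zf\le1/K\qquad(z\notin\cS).
\end{equation}

Our rule has two stages. The first applies Lemma~\ref{le:amplify}, with $\varepsilon=1/K$, to the scores of successive blocks. By \eqref{eq:off}, it takes $O(T/K)$ samples in expectation outside $\cS$. If $p(z)\ge560/(\gamma K)$, then \eqref{eq:uniform} gives $\E_zf\ge\gamma p(z)/56\ge10/K$, so infinitely many blocks are run with probability at least $\gamma p(z)/2240$. In this case the score has different means at $z$ and at a null pair. So $\PP(N\ge1)>0$, and infinitely many blocks almost surely take infinitely many samples.

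The second stage is entered with probability $1/K$ and applies Lemma~\ref{le:walk}(c) to $\varphi_0$. It also takes $O(T/K)$ samples in expectation outside $\cS$. If $0<p(z)<560/(\gamma K)$, it gives survival probability at least $1/(2K)\ge\gamma p(z)/1120$.

Every $z$ thus survives the two stages with probability at least $\gamma p(z)/2240$. Repeating them $\lceil2240/\gamma\rceil$ times raises this to at least $1-e^{-p(z)}\ge p(z)/2$. Hence $s(p,\cZ\setminus\cS)\lesssim T/K$, and $H(p,\alpha)\lesssim T$. \hfill$\square$

\subsection{Proof of the corollaries}\label{app:cor}
\subsubsection{Proof of Corollary~\ref{co:explore}}
The lower bound follows from Theorem~\ref{thm:main}, since every admissible $\cS$ contains $\{p>0\}$ and avoids $\cZ_0$.

For the upper bound, let $N$ be a screening rule for $p$ with null mean at most $s$. The probability $\PP(N\ge1)$ does not depend on the source, so $s\ge\PP(N\ge1)\ge p_{\min}/2$. Put
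\[
b:=\lceil32s/p_{\min}\rceil\le34s/p_{\min},\qquad N':=\min\{N,b\},\qquad\cS:=\{z:\E_zN'\ge4s\}.
\]
If $p(z)>0$, then $\E_zN'\ge bp(z)/2\ge16s$. So $\cS$ is admissible.

The length of a run is itself evidence. Let $Y:=(N'-2s)/b\le1$. On $\cZ_0$ we have $\E e^Y\le(1+(e-1)s/b)e^{-2s/b}\le1$, and on $\cS$ we have $\E Y\ge\E N'/(2b)$. Lemma~\ref{le:evidence} gives $n_\alpha(\cS,\cZ_0)\lesssim b\ell\lesssim\ell s/p_{\min}$.

To screen against $\cZ\setminus\cS$, run $N'$ once. If it equals $b$, apply Lemma~\ref{le:walk}(b) to copies of $W:=N'-8s$ with barrier $4b$. Outside $\cS$, this second step occurs with probability at most $4s/b$. There $\E W\le-4s$, so the step takes at most $(2b/s)\cdot4s=8b$ samples in expectation. The total mean is at most $36s$. If $p(z)>0$, then
\[
\E W^2\le b\,\E N'+64s^2\le2b\,\E N'\le4b\,\E W,
\]
so the source survives with probability at least $p(z)/4$. Four repetitions give a screening rule for $p$. Hence $s(p,\cZ\setminus\cS)\lesssim s$, and Theorem~\ref{thm:main} completes the proof. \hfill$\square$

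\subsubsection{Proof of Corollary~\ref{co:flat}}
It suffices to show, for disjoint nonempty sets $\cQ$ and $\cB$, that
\begin{equation}\label{eq:sn}
s(\one_\cQ/m,\cB)\asymp n(\cQ,\cB)/m .
\end{equation}
Given a test for $\cQ$ against $\cB$, apply Lemma~\ref{le:walk}(c) to it with probability $1/m$, and otherwise discard the source at once. This proves $s(\one_\cQ/m,\cB)\le30\,n(\cQ,\cB)/m$.

Conversely, take a screening rule with mean at most $s$ on $\cB$. Run $5m$ copies in succession, and fire if they request more than $50ms$ samples. At most $50ms$ samples need to be read. The firing probability is at least $1-e^{-5/2}>0.9$ on $\cQ$, and at most $0.1$ on $\cB$ by Markov's inequality. This proves \eqref{eq:sn}. \hfill$\square$

We also verify the claim about classes with $R_n\le M\sqrt n$. Step~1 of Appendix~\ref{app:free} gives $n(d)\lesssim(1+M^2)/d^2$. For the lower bound, take a pair at distance $\kappa>0$ and shrink both distributions toward their midpoint by the factor $\theta=d/\kappa\le1$. The new pair has distance $d$, and its relative entropy from the midpoint null pair is at most $2\theta^2$. For $\beta\le1/e$, the binary relative entropy between $0.9$ and any number at most $\beta$ is at least $\frac12\log(1/\beta)$. Data processing gives $n_\beta(d)\ge\log(1/\beta)/(4\theta^2)$.

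\subsection{Proof of Proposition~\ref{pr:decoy}}
Let $V=\ell=K^2$, $\theta=K^{-1/2}$ and $d=(1+\theta)/2$. Take $\cX=\{\pm1\}^V\times\{\pm1\}$ and
\[
\cG=\{(x,y)\mapsto\pm(\chi(x)+y)/4\},
\]
where $\chi$ ranges over the $2^V-1$ nonconstant parity functions. If $D_\cG\ge d$, then the two means of $y$ differ by at least $4d-2=2\theta$. Comparing them gives $n(d)\lesssim\theta^{-2}=K$. Since $d\ge1/2$, Hoeffding's inequality and a union bound over $\cG$ give $n_\alpha(d)\lesssim V+\ell$. This proves the first claim, and \eqref{eq:sandwich} gives $T^*\lesssim K^3$.

Define a decoy $z^\circ$ as follows. The vector $x$ is uniform under both distributions, and $y$ is independent of $x$, with mean $\theta$ under $P_1$ and $-\theta$ under $P_2$. Obtain $z_\chi$ from $z^\circ$ by conditioning $P_1$ on $\chi(x)=1$ and $P_2$ on $\chi(x)=-1$. Then $D_\cG(z_\chi)\ge d$. Consider any $\cS$ in \eqref{eq:flat}.

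Suppose $z^\circ\in\cS$. The relative entropy of $z^\circ$ from the uniform null pair is at most $2\theta^2$. Data processing, as above, gives $n_\alpha(\cS,\cZ_0)\ge\ell/(4\theta^2)=K^3/4$.

Suppose $z^\circ\notin\cS$. On $n$ samples, the likelihood ratio of $z_\chi$ to $z^\circ$ is $\prod_{i\le n}(1+\chi(x_{1,i}))(1-\chi(x_{2,i}))$. Under $z^\circ$, the product of two such ratios has mean $4^n$ if the parities are equal, and mean $1$ otherwise. So the uniform mixture of the $z_\chi$ has chi-square divergence $(4^n-1)/(2^V-1)$ from $z^\circ$. Firing probabilities that differ by $0.8$ require this divergence to be at least $0.64$. Hence $n(\cQ,\cZ\setminus\cS)\ge(V-1)/2$.

In both cases the expression in \eqref{eq:flat} is $\gtrsim K^3$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
\emph{Step 1: known bounds on $b$ and $h$.} Fix an integer $b$, a number $h\in[1,b]$ and a level $\beta\le1/e$. Let $\cQ$ be the set of pairs with $D_\cG(z)>0$, $b(z)\le b$ and $h(z)\le h$.

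A \emph{trial} runs the predictor for $b$ steps and chooses $g$ uniformly among $g_1,\dots,g_b$. This is the usual online-to-batch conversion \cite{cesa}. Let $\mu$ be the mean of $v(g)$ on a fresh sample, given $g$. Then $\mu\le D$ and
\begin{equation}\label{eq:otb}
\E\mu\ge D-\E R_b/b .
\end{equation}
On $\cQ$, Markov's inequality applied to $D-\mu$ gives $\mu\ge D/2$ with probability at least $1/2$. On that event $\mathrm{Var}\,v(g)\le4h\mu^2$.

A \emph{check} of $g$ takes $u=\lceil10^4h\rceil$ samples and passes if $\sum_iv_i(g)>(20\sum_iv_i(g)^2)^{1/2}$. Let $q(g)$ be its probability of passing. At a null pair the $v_i(g)$ are symmetric, so Chebyshev's inequality, conditionally on their absolute values, gives $q(g)\le1/20$. Suppose instead that $\mu>0$ and $\mathrm{Var}\,v(g)\le4h\mu^2$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $\sum_iv_i(g)\ge u\mu/2$ and $\sum_iv_i(g)^2\le100uh\mu^2$. Hence $q(g)\ge0.9$.

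Let $\cS:=\{z:\PP_z(q(g)\ge1/2)\ge0.1\}$. It contains $\cQ$ and no null pair. We need two single-source tests.
\begin{itemize}
\item Follow one trial by a large constant number of checks, and record whether at least $70\%$ pass. This happens with probability at least $0.45$ on $\cQ$ and at most $0.2$ outside $\cS$. A constant number of repetitions gives a test for $\cQ$ against $\cZ\setminus\cS$ on $O(b)$ samples. Lemma~\ref{le:walk}(c) turns it into a screening rule for $\one_\cQ$ with mean $O(b)$ outside $\cS$.
\item Run $30$ trials, each followed by $\lceil C\log(1/\beta)\rceil$ checks, and fire if at least a quarter of the checks pass in some trial. For a large universal $C$, Hoeffding's inequality gives null firing probability at most $\beta$. It also gives power at least $0.9$ on $\cS$, since $0.9^{30}<0.05$.
\end{itemize}
With these inputs, the test of Section~\ref{sec:test} has level $\beta$, and each round lasts $O(Kb+h\log(1/\beta))$ slots. If some source is in $\cQ$, the expected number of rounds is at most $8$. The test then stops within $32$ rounds with probability at least $3/4$.

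\emph{Step 2: doubling.} In epoch $j=1,2,\dots$, put
\[
\beta=\frac{\alpha}{j(j+1)},\qquad b=\Big\lceil\frac{2^j}K\Big\rceil,\qquad h=\frac{2^j}{K+\log(1/\beta)} .
\]
Skip the epoch if $h<1$. Otherwise run a fresh copy of the test of Step~1 for $32$ rounds, which takes $O(2^j)$ slots. Reject as soon as one copy rejects. A union bound gives level $\alpha$.

Both $b$ and $h$ are nondecreasing in $j$. Fix a source $k$ with $D_k>0$ and $b_k<\infty$. Let $j_0$ be the least $j$ with
\[
2^j\ge Kb_k\qquad\text{and}\qquad2^j\ge h_k\big(K+\ell+\log(j(j+1))\big).
\]
Then $z_k\in\cQ$ in every epoch $j\ge j_0$, so $\E\tau\lesssim2^{j_0}\sum_{i\ge0}2^i4^{-i}\lesssim2^{j_0}$. Put $y:=2^{j_0}/h_k\ge1$. We have $j_0+1\le\log_2(2h_k)\,(1+\log_2y)$, so minimality of $j_0$ gives
\[
y\lesssim Kb_k/h_k+K+\ell+\log\log(3h_k)+\log(1+\log_2y).
\]
The last term can be absorbed into the left side. This proves the bound on $\E\tau$.

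\emph{Step 3: power one.} Suppose $\limsup_n\E_{z_k}R_n/n<D_k$. By \eqref{eq:otb}, there is $\eta>0$ such that, in all late epochs, a trial on source $k$ gives $\mu\ge\eta$ with probability at least $\eta$. Once $4h\eta^2\ge1$, such a trial has $q(g)\ge0.9$. In each round, source $k$ is chosen first with probability $1/K$. It is then kept for at least $b$ of the $O(Kb)$ possible search slots. So the probability that a round ends in a firing is bounded away from zero over late epochs. Firings in the first two rounds of an epoch cause rejection, because $((1+1/\beta)/2)^2\ge1/\beta$. The epochs are independent, so $\tau<\infty$ almost surely. \hfill$\square$

\subsection{Technical lemmas}\label{app:tech}
\begin{lemma}[Ville's inequality]\label{le:ville}
A nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.
\end{lemma}

\begin{lemma}[Random walks]\label{le:walk}
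Let $S_j$ be the partial sums of i.i.d.\ copies of a bounded variable $W$, and let $x>0$.
\begin{itemize}
\item[(a)] If $W\le y$ and $\E W>0$, then the first $j$ with $S_j\ge x$ has mean at most $(x+y)/\E W$.
\item[(b)] Let $|W|\le x$, and let $J$ be the first $j$ with $S_j\le-x$. We call $x$ the \emph{barrier}. If $\E W\le-\eta<0$, then $\E J\le2x/\eta$. If $\E W^2\le x\,\E W$, then $\PP(J=\infty)\ge1/2$.
\item[(c)] Any test can be repeated according to a rule with the following properties. If the test fires with probability at most $1/2$, the mean number of repetitions is at most $30$. If it fires with probability at least $0.9$, the repetitions continue forever with probability at least $1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Wald's identity at the passage time truncated at $j$. The sum there is at most $x+y$, and we let $j\to\infty$. The first part of (b) is (a) applied to $-W$. For the second part, the inequality $e^{-w}\le1-w+w^2$ on $[-1,1]$ shows that $e^{-S_j/x}$ is a supermartingale. Lemma~\ref{le:ville} gives $\PP(J<\infty)\le1/e$. For (c), apply (b) with $W=\one\{\text{fires}\}-0.7$ and $x=3$.
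\end{proof}

\begin{lemma}[From evidence to a test]\label{le:evidence}
Suppose a single-source procedure takes a bounded number $N$ of samples and outputs a bounded score $Y\le y$, with $\E_ze^Y\le1$ on $\cZ_0$. Suppose that $\E_zY>0$ and $\E_zY\ge\rho\,\E_zN$ for all $z\in\cA$, where $\rho,y>0$. Then
\[
n_\beta(\cA,\cZ_0)\le10\big(\log(1/\beta)+y\big)/\rho .
\]
\end{lemma}
\begin{proof}
We may assume that $\cA$ is nonempty. Repeat the procedure, and fire when the sum of the scores reaches $\log(1/\beta)$. On $\cZ_0$ this happens with probability at most $\beta$, by Lemma~\ref{le:ville}. On $\cA$ it takes at most $(\log(1/\beta)+y)/\rho$ samples in expectation, by Lemma~\ref{le:walk}(a) and Wald's identity. Give up if more than ten times that number are requested, and apply Markov's inequality.
\end{proof}

\begin{lemma}[Minimax theorem \cite{fan}]\label{le:fan}
Consider a family of real concave upper semicontinuous functions on a nonempty compact convex subset of a Hausdorff topological vector space. If every finite convex combination of them is nonnegative at some point, then there is a point at which all of them are nonnegative.
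\end{lemma}

\end{document}
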